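\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}

\title{On a Level-Set Proof of the Generalization Bound for\\ Deep Learning Driven Full Waveform Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng and Lin bound the generalization error of a network trained for Full Waveform Inversion (FWI) in terms of its weight norms and a covering number. Their proof, like its predecessors, relies on the robustness theorem of Xu and Mannor. We give a direct proof in half a page: enclose each superlevel set of the loss in a union of covering balls, apply the binomial tail bound to these unions, and integrate over the level. No partition, conditional expectation or multinomial inequality is needed, and the constants improve. The original proof uses two hypotheses that its statement omits. We make both explicit and examine what happens without them.
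\end{abstract}

\section{Introduction}

FWI recovers a subsurface velocity map $x$ from seismic data $y=\mathcal F(x)+n$, where $\mathcal F$ is the forward operator and $n$ is noise. A data-driven solver fits a network $G$ to $N$ sample pairs so that $G(y)$ approximates $x$. Suppose that $\mathcal F$ is $L$-Lipschitz, that $\|n\|_2\le\eta$, and that $K$ balls of radius $\delta/2$ cover the velocity maps. The main theorem of Deng and Lin \cite[Theorem 5.1]{DL} states that, with probability at least $1-\varepsilon$, the gap between the expected and training losses satisfies
\begin{equation}\label{eq:DL}
\Err_G\le\Big(1+\prod_{i=1}^d\|W_i\|_F\Big)(L\delta+2\eta)+M\sqrt{\frac{2K\ln2+\ln(1/\varepsilon)}{N}},
\end{equation}
where $W_1,\dots,W_d$ are the weight matrices. All the probabilistic work in their proof is done by a cited theorem of Xu and Mannor \cite{XM}. This suggests a question:
\begin{center}
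\emph{How little is needed to prove \eqref{eq:DL} from first principles?}
\end{center}

Before answering it, we record two hypotheses on which the original proof depends.
\begin{itemize}
\item[(H1)] \emph{$M$ bounds the loss on the whole sample space.} In \cite{DL} it is called the maximum training loss, but the theorem imported from \cite{XM} requires a global bound. With the literal reading, \eqref{eq:DL} is false (Example~\ref{ex:M}).
\item[(H2)] \emph{$\delta\le L\delta+2\eta$.} This holds whenever $L\ge1$ or $\delta\le2\eta$. It enters in the last step of \cite[Lemma 5.5]{DL}, where the maximum of these two numbers is taken to be the second.
\end{itemize}

Our contributions are the following.
\begin{enumerate}
\item A short, self-contained proof of a bound that holds for all $L,\delta,\eta$ and is sharper than \eqref{eq:DL} under the hypotheses of the original proof (Theorem~\ref{thm:gen}). Its one lemma also yields the robustness theorem of \cite{DL}.
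\item A separate study of the case in which (H2) fails, which the original proof does not reach. There \eqref{eq:DL} is false for general Lipschitz losses. For the Euclidean loss we prove it with the last term doubled, and we do not decide whether that factor can be removed.
\end{enumerate}

Section~\ref{sec:related} compares the proofs and Section~\ref{sec:bg} fixes notation. Sections~\ref{sec:rob} and~\ref{sec:gen} treat robustness and generalization, Section~\ref{sec:ex} gives counterexamples, and Section~\ref{sec:con} concludes. The appendix concerns only the second contribution and is not used in the main proof.

\section{Related Work}\label{sec:related}

\subsection{Deep Learning for Inverse Problems}

The closest precursor of \eqref{eq:DL} is due to Amjad, Lyu and Rodrigues \cite[Theorem 3]{ALR19}, who state the same inequality with $2\ln(1/\varepsilon)$ in place of $\ln(1/\varepsilon)$. The argument of \cite{DL} also produces this larger term. For linear forward operators, \cite[Theorem 3]{ALR20} keeps the variation of $x$ separate from that of $y$, as we do. All three papers control the network through Jacobians, verify algorithmic robustness, and then invoke \cite{XM}.

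\subsection{Generalization from Covering Numbers}

The simplest earlier proof known to us is therefore a Lipschitz estimate followed by the argument of Xu and Mannor. That argument turns a cover into a partition and expands the expected loss into conditional means over the cells. It then reweights these means by the empirical cell frequencies and bounds the two resulting errors, one by robustness and the other by the Bretagnolle--Huber--Carol inequality for multinomial vectors. Kawaguchi et al.\ \cite{KDLH} obtain data-dependent improvements from finer multinomial estimates. Table~\ref{tab} compares the ingredients.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Step & \cite{DL} together with \cite{XM} & This paper\\
\midrule
Network & products of Jacobians & composition of Lipschitz maps\\
Geometry & cover of the sample space, then a partition & the given balls, overlaps allowed\\
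Probability & multinomial $\ell_1$ deviation & binomial tail and a union bound\\
Comparison & conditional means and reweighting & two inclusions, integrated\\
\bottomrule
\end{tabular}
\caption{A comparison of the two proofs.}\label{tab}
\end{table}

Our tools are classical. Passing from enlarged sets to Lipschitz functions is the standard way to compare the Prokhorov and bounded Lipschitz metrics \cite[Chapter 11]{D02}, and testing an empirical measure on unions of small sets goes back at least to Dudley \cite{D69}. A union bound over $2^K$ sets also underlies the Bretagnolle--Huber--Carol inequality. Xu and Mannor use such a bound for Markov samples, and they also compare quantiles of the loss. The simplification here is to apply the union bound directly to the level sets, so that cell frequencies and cell means never arise.

\section{Backgrounds}\label{sec:bg}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mu f$ denotes $\int f\,d\mu$.

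\subsection{Full Waveform Inversion}

The velocity maps form a bounded set $X\subset\R^p$, and the forward operator $\mathcal F:X\to\R^q$ is $L$-Lipschitz. Since the noise has norm at most $\eta$, the data lie in
\[
D=\{(x,y)\in X\times\R^q:\ \|y-\mathcal F(x)\|\le\eta\}.
\]
Nothing else about the wave equation or the noise is used.

\subsection{Deep Neural Networks}

A network $G:\R^q\to\R^p$ is a composition of $d$ layers $u\mapsto\sigma_i(W_iu+b_i)$. For a convolutional or transposed convolutional layer, $W_i$ is the matrix of the corresponding linear map. As in \cite[Definition 3.3]{DL}, each $\sigma_i$ is $1$-Lipschitz. We write
\[
B_G=\prod_{i=1}^d\|W_i\|_F .
\]
If $\sigma_i$ is instead $l_i$-Lipschitz, our bounds hold with $B_G$ multiplied by $\prod_i l_i$.

\subsection{Definitions}

\begin{definition}[Loss]
Fix a $1$-Lipschitz function $\Lambda:\R^p\to[0,\infty)$. The loss of $G$ is $\ell_G(x,y)=\Lambda(x-G(y))$.
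\end{definition}

The generalization theorem of \cite{DL} uses the Euclidean loss $\Lambda(v)=\|v\|$. The mean absolute error (MAE), $\Lambda(v)=\frac1p\sum_j|v_j|$, also qualifies, because it is a norm dominated by $\|v\|$.

\begin{definition}[Covering number]
$\mathcal N(r;X)$ is the least number of points of $X$ such that every point of $X$ lies within distance $r$ of one of them.
\end{definition}

\begin{fact}[Binomial tail \cite{H}]\label{fact:bin}
If $S$ is binomial with parameters $N$ and $a$, then $\Pr(|S/N-a|>s)\le2e^{-2Ns^2}$ for every $s>0$.
\end{fact}

For completeness, $\psi(\theta)=\ln(1-a+ae^\theta)-a\theta$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''\le1/4$. Hence $\mathbb E e^{\theta(S-Na)}\le e^{N\theta^2/8}$, and Markov's inequality with $\theta=\pm4s$ gives the claim.

\section{Robustness Against Perturbation}\label{sec:rob}

\subsection{Setup}

We fix a network $G$ and a target $x$, and ask how far the loss can move when the input $y$ is perturbed.

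\subsection{Upper Bound on the Change of Loss}

For the MAE loss, the following is \cite[Theorem 4.1]{DL}. Example~\ref{ex:mae} shows that MAE must be read there as a mean and not as a sum.

\begin{theorem}[Robustness]\label{thm:rob}
If $\|n\|\le\eta$, then $|\ell_G(x,y+n)-\ell_G(x,y)|\le B_G\,\eta$.
\end{theorem}

It is the case $x'=x$, $y'=y+n$ of the following standard estimate.

\begin{lemma}\label{lem:lip}
For all $x,x'\in\R^p$ and $y,y'\in\R^q$,
\[
|\ell_G(x,y)-\ell_G(x',y')|\le\|x-x'\|+B_G\|y-y'\|.
\]
\end{lemma}

\begin{proof}
Since $\Lambda$ is $1$-Lipschitz, the left side is at most $\|x-x'\|+\|G(y)-G(y')\|$. Since $\|W_iu\|\le\|W_i\|_F\|u\|$, the $i$-th layer is $\|W_i\|_F$-Lipschitz, so $G$ is $B_G$-Lipschitz.
\end{proof}

\section{Generalization Error Bound}\label{sec:gen}

\subsection{Setup}

Let $P$ be a Borel probability measure on $D$, and let $P_N$ be the empirical measure of $N$ independent samples from $P$. The generalization error of $G$ is $\Err_G=|P\ell_G-P_N\ell_G|$. Fix $\delta>0$ and $0<\varepsilon<1$, and put
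\[
K=\mathcal N(\delta/2;X),\qquad \rho=L\delta+2\eta .
\]

\subsection{Main Result and Proof}

\begin{theorem}[Generalization]\label{thm:gen}
With probability at least $1-\varepsilon$, every network $G$ and every $M$ with $\ell_G\le M$ on $D$ satisfy
\begin{equation}\label{eq:main}
\Err_G\le\delta+B_G(L\delta+2\eta)+M\sqrt{\frac{K\ln2+\ln(2/\varepsilon)}{2N}} .
\end{equation}
In particular, under \textup{(H1)} and \textup{(H2)}, the bound \eqref{eq:DL} holds for the output of any training procedure.
\end{theorem}

\begin{proof}
Let $s$ be the square root in \eqref{eq:main}. Choose a $\delta/2$-cover $a_1,\dots,a_K$ of $X$. The sets
\[
A_k=\{(x,y)\in D:\ \|x-a_k\|\le\delta/2\}
\]
cover $D$ and have at most $2^K$ unions, counting the empty one. By Fact~\ref{fact:bin}, with probability at least $1-2^K\cdot2e^{-2Ns^2}=1-\varepsilon$,
\begin{equation}\label{eq:event}
|P(U)-P_N(U)|\le s\quad\text{for every such union }U.
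\end{equation}

Assume \eqref{eq:event}, take any $G$, and write $\ell=\ell_G$ and $\omega=\delta+B_G\rho$. Two points of the same $A_k$ satisfy $\|x-x'\|\le\delta$ and $\|y-y'\|\le\eta+L\delta+\eta=\rho$. By Lemma~\ref{lem:lip}, their losses differ by at most $\omega$. So if $U_t$ is the union of those $A_k$ that meet $\{\ell>t\}$, then, as subsets of $D$,
\[
\{\ell>t\}\ \subseteq\ U_t\ \subseteq\ \{\ell+\omega>t\}.
\]
Applying \eqref{eq:event} to $U_t$ gives $P(\ell>t)\le P_N(\ell+\omega>t)+s$. Therefore
\[
P\ell=\int_0^M P(\ell>t)\,dt\le\int_0^\infty P_N(\ell+\omega>t)\,dt+Ms=P_N\ell+\omega+Ms .
\]
Since \eqref{eq:event} is symmetric in $P$ and $P_N$, we may exchange them, and \eqref{eq:main} follows.

Finally, (H2) gives $\omega\le(1+B_G)\rho$, and $K\ge1$ gives $K\ln2+\ln(2/\varepsilon)\le2K\ln2+\ln(1/\varepsilon)$. Thus \eqref{eq:main} implies \eqref{eq:DL}.
\end{proof}

The event \eqref{eq:event} does not involve the network, so the architecture, the weights and $M$ may all depend on the sample. The proof also allows any Lipschitz constant of $G$ in place of $B_G$, such as the product of the spectral norms.

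\section{Examples}\label{sec:ex}

Three one-layer linear networks explain how we have read the statements of \cite{DL}.

\begin{example}[The maximum training loss cannot serve as $M$]\label{ex:M}
Take $X=\{0,1\}$, $\mathcal F(x)=x$, $L=1$, $\eta=0$, the Euclidean loss, and the network $G=0$. Let $x=1$ have probability $1/(2N)$. With probability at least $1/2$, every training point is $(0,0)$. The maximum training loss is then $0$, while $\Err_G=1/(2N)$. With $M=0$, the right side of \eqref{eq:DL} equals $\delta$. So this reading fails for $\delta<1/(2N)$ and $\varepsilon<1/2$.
\end{example}

\begin{example}[Lipschitz continuity does not give \eqref{eq:DL} without (H2)]
Take $\Lambda=\|\cdot\|_\infty$, and let $x$ be uniform on the standard basis $X=\{e_1,\dots,e_{2N}\}$ of $\R^{2N}$. Let $\mathcal F\equiv1$, $L=1/N$, $\eta=0$ and $\delta=3$, so that $K=1$. Put $G(y)=cy$, where $c_j=1/2$ if $e_j$ occurs in the sample and $c_j=0$ otherwise. The loss is $1/2$ at sampled points and $1$ at the others, so $M=1$ and $\Err_G\ge1/4$. But $B_G\le\sqrt N/2$, so the right side of \eqref{eq:DL} tends to $0$ as $N\to\infty$.
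\end{example}

\begin{example}[MAE must be a mean]\label{ex:mae}
For $G(y)=(y,y)$ we have $B_G=\sqrt2$. With target $x=0$, moving the input from $0$ to $\eta>0$ changes the sum of absolute errors by $2\eta>B_G\eta$.
\end{example}

\section{Conclusion}\label{sec:con}

The generalization bound of Deng and Lin follows from two inclusions between level sets and a binomial tail estimate. The resulting inequality \eqref{eq:main} is sharper than theirs wherever their proof applies. When $\delta>L\delta+2\eta$, a bound of the form \eqref{eq:DL} requires more of the loss than Lipschitz continuity. The appendix proves one for the Euclidean loss with a factor $2$ in the last term. We leave open whether that factor is needed.

\appendix
\section{The Euclidean Loss without (H2)}

\begin{proposition}
Let $\Lambda=\|\cdot\|$, and fix $M>0$ before drawing the sample. For any $L,\delta,\eta$, with probability at least $1-\varepsilon$, every network with $\ell_G\le M$ on $D$ satisfies
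\[
\Err_G\le B_G(L\delta+2\eta)+2M\sqrt{\frac{2K\ln2+\ln(1/\varepsilon)}{N}} .
\]
\end{proposition}

Here we do use the cell decomposition of \cite{XM}, together with two published results.

\begin{fact}[Schoenberg \cite{S}; see also \cite{Ly}]
There are a separable real Hilbert space $H$ and a map $\varphi:\R^p\to H$ such that $\|\varphi(u)-\varphi(v)\|_H^2=\|u-v\|$ for all $u,v$.
\end{fact}

\begin{fact}[McDiarmid \cite{McD}]\label{fact:mcd}
Let $Z$ be a measurable function of $N$ independent random variables that changes by at most $M/N$ when one variable is changed. Then $\Pr(Z>\mathbb EZ+u)\le e^{-2Nu^2/M^2}$ for every $u>0$.
\end{fact}

\begin{proof}[Proof of the proposition]
We may assume that some network has $\ell_G\le M$, and we consider only such networks. Let $C_k=A_k\setminus\bigcup_{j<k}A_j$, and put $c_k=G(\mathcal F(a_k))$ and $f_k(x,y)=\|x-c_k\|$. On $C_k$ we have $\|y-\mathcal F(a_k)\|\le\rho/2$, and hence $|\ell_G-f_k|\le B_G\rho/2$.

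For a probability measure $\alpha$ on $C_k$, let $m_\alpha=\int\varphi(x)\,d\alpha$ and $V_\alpha=\int\|\varphi(x)-m_\alpha\|_H^2\,d\alpha$. Then $\alpha f_k=V_\alpha+\|m_\alpha-\varphi(c_k)\|_H^2$. Let $\beta$ be another such measure and let $0<\lambda\le1$. Apply the inequality
\[
(1-\lambda)\|u+v\|_H^2\le\|u\|_H^2+(\lambda^{-1}-1)\|v\|_H^2
\]
with $u=m_\beta-\varphi(c_k)$ and $v=m_\alpha-m_\beta$. This gives
\[
(1-\lambda)\alpha f_k-\beta f_k\le R_\lambda(\alpha,\beta):=(1-\lambda)V_\alpha-V_\beta+(\lambda^{-1}-1)\|m_\alpha-m_\beta\|_H^2 ,
\]
where $R_\lambda$ does not depend on $G$. Replacing $f_k$ by $\ell_G$ and using $\alpha\ell_G\le M$, we obtain
\begin{equation}\label{eq:cell}
\alpha\ell_G-\beta\ell_G\le B_G\rho+\lambda M+R_\lambda(\alpha,\beta).
\end{equation}

Let $p_k=P(C_k)$, ignore the cells with $p_k=0$, and put $\mu_k=P(\cdot\mid C_k)$. Let $n_k$ be the number of sample points in $C_k$. When $n_k\ge1$, let $\nu_k$ be their empirical measure and take $\lambda=n_k^{-1/2}$. Define $R_k^+=R_\lambda(\mu_k,\nu_k)$ and $R_k^-=R_\lambda(\nu_k,\mu_k)$.

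Condition on the cell containing each sample point, and write $\mathbb E'$ for the conditional expectation. The points in $C_k$ are then independent with law $\mu_k$. With $V=V_{\mu_k}$, we have $\mathbb E'\|m_{\mu_k}-m_{\nu_k}\|_H^2=\lambda^2V$ and $\mathbb E'V_{\nu_k}=(1-\lambda^2)V$. Consequently
\[
\mathbb E'R_k^+=0,\qquad \mathbb E'R_k^-=(\lambda^3-2\lambda^2)V\le0 .
\]

Now let $Z_\pm=\sup_G\{\pm(P\ell_G-P_N\ell_G)-B_G\rho\}$. These functions of the sample are bounded, and they are measurable because they are suprema of continuous functions. Almost surely,
\[
P\ell_G-P_N\ell_G=\sum_k\Big(p_k-\frac{n_k}N\Big)\Big(\mu_k\ell_G-\frac M2\Big)+\sum_{k:\,n_k\ge1}\frac{n_k}N(\mu_k\ell_G-\nu_k\ell_G)
\]
for all $G$. Thus \eqref{eq:cell} gives
\[
Z_\pm\le\frac M2\sum_k\Big|p_k-\frac{n_k}N\Big|+\frac MN\sum_k\sqrt{n_k}+\sum_{k:\,n_k\ge1}\frac{n_k}NR_k^\pm .
\]
By Cauchy--Schwarz, $\mathbb E|p_k-n_k/N|\le\sqrt{p_k/N}$, $\sum_k\sqrt{p_k}\le\sqrt K$ and $\sum_k\sqrt{n_k}\le\sqrt{KN}$. Hence $\mathbb EZ_\pm\le\frac32M\sqrt{K/N}$.

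Changing one sample point changes $Z_\pm$ by at most $M/N$. By Fact~\ref{fact:mcd} and then Cauchy--Schwarz, with probability at least $1-\varepsilon$,
\[
\max(Z_+,Z_-)\le\frac{3M}2\sqrt{\frac KN}+M\sqrt{\frac{\ln(2/\varepsilon)}{2N}}
\le M\sqrt{\frac9{4\ln2}+\frac12}\ \sqrt{\frac{K\ln2+\ln(2/\varepsilon)}N}.
\]
The proposition follows, since $\frac9{4\ln2}+\frac12<4$ and $K\ge1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DL} C.~Deng and Y.~Lin. On the robustness and generalization of deep learning driven full waveform inversion. arXiv:2111.14220, 2021.

\bibitem{XM} H.~Xu and S.~Mannor. Robustness and generalization. \emph{Machine Learning}, 86:391--423, 2012. arXiv:1005.2243.

\bibitem{ALR19} J.~Amjad, Z.~Lyu and M.~R.~D. Rodrigues. Deep learning for inverse problems: bounds and regularizers. arXiv:1901.11352, 2019.

\bibitem{ALR20} J.~Amjad, Z.~Lyu and M.~R.~D. Rodrigues. Model-aware regularization for learning approaches to inverse problems. arXiv:2006.10869, 2020.

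\bibitem{KDLH} K.~Kawaguchi, Z.~Deng, K.~Luh and J.~Huang. Robustness implies generalization via data-dependent generalization bounds. \emph{ICML}, 2022. arXiv:2206.13497.

\bibitem{D02} R.~M. Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem{D69} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40:40--50, 1969.

\bibitem{H} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{S} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44:522--536, 1938.

\bibitem{Ly} R.~Lyons. Distance covariance in metric spaces. \emph{Ann. Probab.}, 41:3284--3305, 2013. arXiv:1106.5758.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

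\end{thebibliography}
\end{document}
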